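\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{Group testing and local search:\\ sharp thresholds from a random start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iliopoulos and Zadik proposed to decode Bernoulli group testing by local search on the
number of unexplained positive tests. Their simulations suggested that Glauber dynamics
from a random start needs no more tests than exhaustive search. Later work found
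bottlenecks in the landscape of very sparse instances, but the trajectory from a random
start had not been analyzed. We analyze it for $k=\lfloor p^\alpha\rfloor$ defectives among
$p$ items and $C\log_2\binom pk$ tests, for every $\alpha\in(0,1)$, and obtain three sharp
thresholds.
\begin{enumerate}
\item The proposed Glauber dynamics, at its proposed temperature and running time, reaches
a constant fraction of the defectives if $C>3/(1+\ln2)\approx1.772$. Below this value it
finds only $o(k)$ of them, and stalls at an energy that we compute exactly.
\item Simulated annealing, run above an explicit dynamical temperature, has threshold
$C\approx1.530$. Above it a constant fraction of the defectives is found in polynomial
time. Below it this takes time $\exp(\Omega(k\ln p))$. The threshold is where the spinodal
and dynamical temperatures cross, as in a conjecture of Angelini and Ricci-Tersenghi.
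\item Greedy local search finds almost all defectives if $C>4/(1+2\ln2)\approx1.676$, and
almost none if $C$ is smaller.
\end{enumerate}
\end{abstract}

\section{Introduction}

In group testing, an unknown set $\sigma^*$ of $k$ out of $p$ items is defective. A test is
applied to a pool of items, and it is positive when the pool meets $\sigma^*$. In the
\emph{Bernoulli design} each item joins each of $n$ pools independently with probability
$q$, where $(1-q)^k=1/2$. We take
\[
k=\lfloor p^\alpha\rfloor,\qquad n=\Big\lfloor C\log_2\binom pk\Big\rfloor ,
\]
with $\alpha\in(0,1)$ and $C$ fixed. An event holds \emph{a.a.s.} if its probability tends
to one as $p\to\infty$.

Exhaustive search finds a $1-o(1)$ fraction of $\sigma^*$ when $C>1$, and no method does so
when $C<1$ \cite{AJS}. The best known efficient algorithm, separate decoding \cite{SC},
needs $C>1/\ln2\approx1.443$. For $C>2$ it is enough to discard the items that appear in a
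negative test, so we assume $1<C<2$.

Iliopoulos and Zadik \cite{IZ} asked whether local search closes this gap. Let $\PD$ be the
set of items that appear in no negative test. For a $k$-subset $\sigma$ of $\PD$, let the
\emph{energy} $H(\sigma)$ be the number of positive tests that $\sigma$ misses. Their
Glauber dynamics starts from a uniformly random $\sigma$ and tries $20|\PD|\ln|\PD|$ random
swaps at inverse temperature $\beta=5$. It did very well in simulations, and a first moment
calculation suggested that $H$ never has the Overlap Gap Property (OGP). They also proved
that a greedy search succeeds for $C\ge1.829$, using slightly larger sets and a different
$q$. They conjectured that a positive temperature is needed when tests are scarce.

Two later papers gave evidence that the gap is real. Coja-Oghlan, Gebhard, Hahn-Klimroth,
Wein and Zadik \cite{CGHWZ} proved low-degree lower bounds for a detection problem, which
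reach $C=1/\ln2$ for small $\alpha$. Lovig and Zadik \cite{LZ} showed that the OGP does hold
when $\alpha$ is small and $C\le1.4749$, and deduced lower bounds for low-temperature
chains. Bottleneck arguments of this kind concern a suitably chosen initial state. They do
not follow the chain from a random start, and they give no information once the bottleneck
is gone. So the following question remained open.

\medskip
\emph{How many tests does local search from a random start actually need?}
\medskip

We find the exact threshold for both algorithms of \cite{IZ}, and for the annealed version
of their chain above its dynamical temperature. None of the three thresholds depends on
$\alpha$, and none equals the OGP value of \cite{LZ}.

\begin{center}
\begin{tabular}{lll}
exhaustive search & $1$ & \cite{AJS}\\
separate decoding & $1/\ln2\approx1.443$ & \cite{SC}\\
OGP known to hold (small $\alpha$) & up to $1.4749$ & \cite{LZ}\\
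annealing above the dynamical temperature & $C_{\rm a}\approx1.530$ & Theorem~\ref{thm:anneal}\\
greedy local search & $C_{\rm g}=4/(1+2\ln2)\approx1.676$ & Theorem~\ref{thm:greedy}\\
Glauber dynamics as in \cite{IZ} & $C_{\rm q}=3/(1+\ln2)\approx1.772$ & Theorem~\ref{thm:quench}
\end{tabular}
\end{center}

\section{Contributions}

We state the results informally here, and formally in Appendix~\ref{app:formal}. Let $M$ be
the number of positive tests, $\mu=qM$ and $\kappa=2/C-1$. A typical non-defective item of
$\PD$ lies in $\mu$ positive tests, a typical defective lies in $2\mu$, and
$|\PD|\approx ke^{\kappa\mu}$.

Two temperatures govern the dynamics. Consider a typical Gibbs state at inverse temperature
$\beta$ that contains few defectives. It misses a fraction $u_\beta=1/(1+e^\beta)$ of the
positive tests, and each of its items is the only explanation of about $(1-u_\beta)\mu$
tests. At the \emph{dynamical} inverse temperature $\beta_d$, the number of outside items
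that would do equally well drops to about $k$. At the \emph{spinodal} inverse temperature
$\beta_s$, inserting a defective starts to lower the free energy. Both are given explicitly
in~\eqref{eq:DS}, and $\beta_d<2$ always.

\subsection{Glauber dynamics at low temperature}

\begin{theorem}[Informal statement]
Run Glauber dynamics from a random start at a fixed $\beta>2\beta_d$, for example
$\beta=5$. If $C>C_{\rm q}$, it reaches $\Omega(k)$ defectives within $O(|\PD|)$ steps. If
$C<C_{\rm q}$, it holds $o(k)$ defectives for $|\PD|^{1+\Omega(1)}$ steps, and its energy
stalls at $u_{\beta_d}M$.
\end{theorem}

The constant has a simple origin. When a fraction $u$ of the positive tests is unexplained,
a defective would explain $2u\mu$ of them. The item that it must displace explains
$(1-u)\mu$. So what matters is whether the chain stalls above or below $u=1/3$.

The chain is far from its stationary distribution, and its swap rates differ by polynomial
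factors. We do not track it step by step. We show that it uses few distinct items, and then
list the items of the current state in the order in which they first entered. In that order
they behave like fresh samples. This gives inequalities for the current state in which
errors do not accumulate with time.

\subsection{Simulated annealing}

\begin{theorem}[Informal statement]
Raise $\beta$ slowly from $0$ to a value $\bar\beta<\beta_d$. If $\bar\beta>\beta_s$, the
chain finds $\Omega(k)$ defectives in polynomial time. If $\bar\beta<\beta_s$, it needs time
$\exp(\Omega(k\ln p))$. The window $(\beta_s,\beta_d)$ is non-empty exactly when
$C>C_{\rm a}$.
\end{theorem}

Angelini and Ricci-Tersenghi \cite{ART} conjectured, from a study of planted coloring, that
annealing succeeds exactly when it meets the spinodal before the dynamical transition. Our
theorem proves this picture for group testing, for recovery of a constant fraction, at all
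temperatures above the dynamical one. We show that the free energy of the chain follows its
equilibrium value, which needs only first moment estimates. We then show that, beyond the
spinodal, no nearly stationary distribution of this free energy can keep the defectives out.

\subsection{Greedy local search}

\begin{theorem}[Informal statement]
Run steepest descent from a random start until it stops. Its output contains $k-o(k)$
defectives if $C>C_{\rm g}$, and $o(k)$ defectives if $C<C_{\rm g}$.
\end{theorem}

For $C_{\rm a}<C<C_{\rm g}$, annealing makes progress where greedy search makes none. So a
positive temperature does help, as \cite{IZ} expected. For $C_{\rm g}<C<C_{\rm q}$, a path
of strictly decreasing energy leads from the random start to the vicinity of $\sigma^*$,
and the Glauber dynamics of \cite{IZ} still fails.

\begin{remark}[What is not proved]
For the two Markov chains we prove recovery of a constant fraction of $\sigma^*$, not of a
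$1-o(1)$ fraction. The low-temperature lower bound covers the running time of \cite{IZ} with
polynomial room to spare, but not every polynomial. We do not treat a constant
$\beta\le2\beta_d$ without annealing, or annealing past $\beta_d$.
\end{remark}

\subsection{Related techniques}

Stalling at a threshold energy was predicted for spin glasses by Cugliandolo and Kurchan
\cite{CK}, and proved for low-temperature spherical Langevin dynamics by Sellke
\cite{Sellke}. A factor of two as in our condition $\beta>2\beta_d$ is familiar from trap
models \cite{Bertin}. Lower bounds from a natural initial state are known for planted clique
\cite{CMZ}. Annealing is known to track equilibrium in several models without a planted
signal \cite{HMRW}, and for random satisfiability it does so up to the reconstruction
threshold \cite{WYYZ}.

Appendix~\ref{app:anneal} uses the standard balance between work and free energy (see
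\cite{Jar}). It also uses an idea of Liu, Mohanty, Raghavendra, Rajaraman and Wu
\cite{LMRRW}: a chain that does not mix is still \emph{locally stationary}, and this can be
transferred to an auxiliary chain. Lemma~\ref{lem:IZ} is the only result that we import,
apart from standard concentration inequalities.

\appendix

\section{Organization of the appendices}

Appendix~\ref{app:formal} contains the model, the three theorems and some basic lemmas. The
theorems are proved in Appendices~\ref{app:quench}, \ref{app:anneal} and~\ref{app:greedy},
which can be read independently. The basic lemmas are proved in Appendix~\ref{app:omitted}.

\section{Formal statement of theoretical results}\label{app:formal}

\subsection{The model}

Fix $\alpha\in(0,1)$ and $C\in(1,2)$. Put $N=|\PD|-k$, $\mu=qM$ and $\kappa=2/C-1\in(0,1)$.
The number $M$ is $\mathrm{Bin}(n,1/2)$. Given $M$, the number $N$ is
$\mathrm{Bin}(p-k,(1-q)^{n-M})$. Hence a.a.s.
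\begin{equation}\label{eq:scales}
\mu=(C/2+o(1))\ln(p/k),\qquad k\mu=(\ln2+o(1))M,\qquad N=ke^{(\kappa+o(1))\mu}.
\end{equation}
We condition on $\sigma^*$, the outcomes and $\PD$, and assume \eqref{eq:scales}. Label the
positive tests by $[M]$, and let $\Gamma_j\subseteq[M]$ be the set of tests that contain $j$.

Let $\Gamma$ denote a random subset of $[M]$ that contains each test independently with
probability $q$. The sets of the $N$ non-defective items of $\PD$ are independent copies of
$\Gamma$. Independently of them, the sets of the defectives are $k$ copies of $\Gamma$
conditioned to cover $[M]$. This conditioning event has probability $2^{-M}$, and distinct
tests remain independent under it.

For $A\subseteq\PD$ let $U(A)=[M]\setminus\bigcup_{j\in A}\Gamma_j$ and $u(A)=|U(A)|/M$. The
state space $\Omega$ consists of the $k$-subsets of $\PD$. We write
\[
H(\sigma)=|U(\sigma)|,\qquad \lambda(\sigma)=|\sigma\cap\sigma^*|/k,\qquad
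d_j(\rho)=|\Gamma_j\cap U(\rho)| .
\]
We call $d_j(\rho)$ the \emph{level} of $j$ for $\rho$. The level of an item $i$ of $\sigma$
is $d_i(\sigma-i)$. If $\rho=\sigma-i$, then swapping $i$ for $j$ lowers $H$ by
$d_j(\rho)-d_i(\rho)$.

All algorithms start from a uniformly random $\sigma_0\in\Omega$. It a.a.s.\ contains at most
$ke^{-\kappa\mu/2}$ defectives.
\begin{itemize}
\item A step of \emph{Glauber dynamics} picks $i\in\sigma$ and $j\in\PD\setminus\sigma$
uniformly. It swaps them with probability $\acc(d_j(\rho)-d_i(\rho))$, where
$\acc(y)=1/(1+b^{-y})$ and $b=e^\beta$.
\item \emph{Simulated annealing} uses the value $\beta_t$ in step $t+1$. A deterministic
schedule is \emph{slow} if $\beta_0=0$ and $0\le\beta_{t+1}-\beta_t\le(\ln p)^2/N$.
\item \emph{Greedy local search} makes the swap that lowers $H$ most, and stops when no swap
lowers $H$. Ties are broken by an order chosen independently of the tests.
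\end{itemize}

\subsection{The thresholds}

Let $h(x)=x\ln x-x+1$, $u_\beta=1/(1+e^\beta)$ and
$z_\beta=2(1-u_\beta)=1+u_\beta(e^\beta-1)$. Define
\begin{equation}\label{eq:DS}
D(\beta)=u_\beta h(e^\beta),\quad S(\beta)=2\ln z_\beta-z_\beta+1,\qquad
D(\beta_d)=\kappa,\quad S(\beta_s)=\kappa .
\end{equation}
We set $\beta_s=\infty$ if the last equation has no solution, and write $u_d=u_{\beta_d}$.

\begin{lemma}\label{lem:calc}
Both $D$ and $S$ have positive derivative on $(0,\infty)$, and $\beta_d<2$. We have
$\beta_d<\ln2$ if and only if $C>C_{\rm q}=3/(1+\ln2)$. The equation
$4\ln z=z\ln\frac{z}{2-z}$ has a unique root $z_*\approx1.489$ in $(1,2)$, and
$\beta_s<\beta_d$ if and only if
\[
C>C_{\rm a}=\frac{2}{2+2\ln z_*-z_*}\approx1.530 .
\]
\end{lemma}

\begin{theorem}\label{thm:quench}
Run Glauber dynamics at a fixed $\beta\in(2\beta_d,\infty)$.
\begin{enumerate}[(a)]
\item Let $C<C_{\rm q}$ and $\delta>0$. There is $c>0$ such that a.a.s.\
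$\lambda(\sigma_t)=O(1/\ln p)$ and $u(\sigma_t)\ge u_d-\delta$ for all $t\le N^{1+c}$, and
$u(\sigma_t)\le u_d+\delta$ for all but $o(N)$ of these $t$.
\item Let $C>C_{\rm q}$. There are constants $\epsilon,K_1>0$ such that a.a.s.\
$\lambda(\sigma_t)>\epsilon$ for some $t\le K_1N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:anneal}
Fix $\bar\beta\in(0,\beta_d)$.
\begin{enumerate}[(a)]
\item Let $\bar\beta<\beta_s$ and $\delta>0$. There is $c>0$ such that, for every slow
schedule bounded by $\bar\beta$, a.a.s.\ $\lambda(\sigma_t)\le\delta$ and
$|u(\sigma_t)-u_{\beta_t}|\le\delta$ for all $t\le\exp(ck\ln p)$.
\item Let $\bar\beta>\beta_s$. Use the slow schedule $\beta_t=\bar\beta\min(1,t/t_0)$, where
$t_0=\lceil N/\ln p\rceil$. There are constants $\epsilon,K_2>0$ such that a.a.s.\
$\lambda(\sigma_t)>\epsilon$ at a uniformly random time $t\le p^{K_2}$.
\end{enumerate}
\end{theorem}

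\begin{theorem}\label{thm:greedy}
Let $\hat\sigma$ be the output of greedy local search, and let $C_{\rm g}=4/(1+2\ln2)$. In
probability, $\lambda(\hat\sigma)\to1$ if $C>C_{\rm g}$, and $\lambda(\hat\sigma)\to0$ if
$C<C_{\rm g}$.
\end{theorem}

\subsection{Typical instances}

Put $I(u,y)=u\,h(y/u)$ for $y\ge u$, and $I(u,y)=0$ for $y<u$. Then
$I(u_\beta,1-u_\beta)=D(\beta)$. For $|U|=uM$ and $x\ge1$ we have the standard binomial
estimates
\begin{equation}\label{eq:bin}
\E\,x^{|\Gamma\cap U|-x\mu u}\le e^{-\mu uh(x)},\qquad
\Pr[|\Gamma\cap U|\ge y\mu]=e^{-\mu I(u,y)+o(\mu)} .
\end{equation}
The second is uniform for bounded $y$ and for $u$ bounded away from $0$. Let $n_a$ be the
number of defectives in test $a$.

\begin{lemma}\label{lem:typ}
There is a constant $K\ge20$ with $\E[|\Gamma|;|\Gamma|>K\mu]\le p^{-2}$ such that the
following hold a.a.s.
\begin{enumerate}[(a)]
\item $|\Gamma_j|\le K\mu$ and $|\Gamma_i\cap\Gamma_j|\le K$ for all distinct $i,j\in\PD$.
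\item All but $o(k)$ defectives have $|\Gamma_j|=(2+o(1))\mu$. Also
$\sum_an_a=(2+o(1))k\mu$, $\sum_an_a^2\le3M$, and $u(F)=2^{1-|F|/k}-1+o(1)$ for all
$F\subseteq\sigma^*$.
\item Fix in advance $e^{O(M)}$ functions $f:2^{[M]}\to[0,1]$. For each of them, and each
set $J\subseteq\PD$ that differs from $\PD\setminus\sigma^*$ in at most $2k$ items,
\[
\Big|\sum_{j\in J}f(\Gamma_j)-N\,\E f(\Gamma)\Big|\le\mu^{-2}N\,\E f(\Gamma)+k\mu^4 .
\]
\end{enumerate}
\end{lemma}

We apply (c) to functions indexed by at most two subsets of $[M]$ and by parameters that
take polynomially many values.

\begin{lemma}\label{lem:few}
Fix a set $J$ of $m=\lceil k/\mu\rceil$ defectives. On the event that their sets have size at
most $K\mu$, the law of $(\Gamma_j)_{j\in J}$ has density at most $e^{O(m)}$ with respect to
the law in which each $j\in J$ joins each test independently with probability $2q$.
\end{lemma}

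\begin{lemma}[{\cite[Lemma 2.1]{IZ}}]\label{lem:IZ}
For every $\delta>0$ there is $\delta'>0$ such that a.a.s.\ every $\sigma\in\Omega$ with
$u(\sigma)\le\delta'$ has $\lambda(\sigma)\ge1-\delta$.
\end{lemma}

Below, $c$ denotes a positive constant that may change from line to line. For
$g:[M]\to\mathbb R$ and $B\subseteq[M]$ we write $g(B)=\sum_{a\in B}g(a)$.

\section{Proof of Theorem~\ref{thm:quench}}\label{app:quench}

Let $x_d=e^{\beta_d}=(1-u_d)/u_d$, so that $u_dh(x_d)=\kappa$. Fix $x_1\in(x_d,\sqrt b)$,
with $x_1<2$ if $x_d<2$. Fix $u_0\in(0,u_d)$ with $u_0h(x_1)>\kappa$. We use three further
constants $\eta,\epsilon,\xi>0$, each sufficiently small in terms of the earlier ones.
Constants in $O(\cdot)$ do not depend on these three.

Let $T\le Ne^{\xi\mu}$. Let $\tau$ be the first time $t$ at which $t=T$, or
$u(\sigma_t)<u_0$, or $\lambda(\sigma_t)>\epsilon$. Step $t$ leads from $\sigma_{t-1}$ to
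$\sigma_t$. If it picks $i\in\sigma_{t-1}$, put
\[
U_t=U(\sigma_{t-1}-i),\quad u_t=|U_t|/M,\quad s_t=|\Gamma_i\cap U_t|,\quad
r_t=\E_\Gamma\,\acc(|\Gamma\cap U_t|-s_t).
\]
Thus $r_t$ is the probability that a fresh item would be accepted. Let $\bar r_t$ be its
average over $i\in\sigma_{t-1}$. For $t\le\tau$ we have $u_t\ge u_0$ and
$u_t=u(\sigma_{t-1})+o(1)$.

\subsection{The chain has few choices}

\begin{lemma}\label{lem:budget}
A.a.s.\ both $\sum_{t\le\tau}r_t$ and $\sum_{t\le\tau}\bar r_t$ are at most $ke^{2\xi\mu}$.
\end{lemma}

\begin{proof}
Fix an instance that satisfies Lemma~\ref{lem:typ}. Consider a step $t\le\tau$ after $i$ has
been picked, and drop the index $t$. Let $Y=|\Gamma\cap U|-s$ and $w(y)=\Pr[Y=y]\acc(y)$, so
that $r=\sum_yw(y)$. Apply Lemma~\ref{lem:typ}(c) to the positive and negative parts of
$Y\acc(Y)\one\{|\Gamma|\le K\mu\}/(K\mu)$. The expected change of $H$ in this step is then at
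most
\begin{equation}\label{eq:drift}
-\sum_yy\,w(y)+O(r/\mu)+O(k\mu^5/N).
\end{equation}

Suppose that $s\le x_1\mu u$. For $1\le y\le s$, the AM--GM inequality gives
\[
\frac{w(y)}{w(-y)}=b^y\prod_{l=s-y+1}^{s+y}\frac{(1+o(1))\mu u}{l}
\ge\Big(\frac{b-o(1)}{x_1^2}\Big)^y\ge1+c .
\]
Also $w(0)\le2x_1w(1)$. Hence $\sum_yy\,w(y)\ge cr$.

Suppose that $s>x_1\mu u$. Since $\acc(y)\le x_1^y$, \eqref{eq:bin} gives
$r\le e^{-\mu u_0h(x_1)}\le k/N$. Also $-\sum_yy\,w(y)\le K\mu r$.

In both cases \eqref{eq:drift} is at most $-cr+O(k\mu^5/N)$. As $0\le H\le M$, the two sums
in the statement have the same expectation $O(M+Tk\mu^5/N)$. Now apply Markov's inequality.
\end{proof}

Call an item \emph{used} if it lies in $\sigma_t$ for some $t\le\tau$. The first such $t$ is
its \emph{birth}. We order the used items by birth, and those of $\sigma_0$ by label. For an
item $j$ born at a step $t\ge1$, put
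\[
U^j=U_t,\qquad x^j=|\Gamma_j\cap U_t|/(\mu u_t).
\]
For $j\in\sigma_0$ put $U^j=\emptyset$ and $x^j=1$. We say that $j$ is \emph{typical} for a
function $g:[M]\to[-2,2]$ if
\[
x^j\ge1-\epsilon\qquad\text{and}\qquad
\big|g(\Gamma_j)-q\,g([M])-q(x^j-1)\,g(U^j)\big|\le\epsilon\mu .
\]
A \emph{rule} assigns such a function to every finite sequence of subsets of $[M]$. It may
depend on the sets of the defectives.

\begin{lemma}\label{lem:select}
Fix a rule and an integer $L$, and let $\xi$ be small in terms of $L$ as well. A.a.s.\ the
following holds for every sequence $j_1,\dots,j_m$ of $m\le Lk$ used non-defective items, in
order of birth. For all but $\epsilon k$ indices $l$, the item $j_l$ is typical for the
function assigned to $(\Gamma_{j_1},\dots,\Gamma_{j_{l-1}})$.
\end{lemma}

\begin{proof}
The \emph{tilted law} at step $t$ is the law of $\Gamma$ reweighted by
$\acc(|\Gamma\cap U_t|-s_t)/r_t$. Suppose that $u_t\ge u_0$ and $s_t\le K\mu$. We claim that,
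for any fixed $g$, a set with this law is typical except with probability $e^{-c_1\mu}$,
where $c_1=c_1(\epsilon)>0$.

Let $d=|\Gamma\cap U_t|$. Since $\acc$ is increasing, $d$ dominates $\mathrm{Bin}(|U_t|,q)$,
which gives the first condition. Since $r_t\ge b^{-K\mu}/2$, we have $d=O(\mu)$ except with
probability $e^{-\mu}$. Given $d$, the set $\Gamma\cap U_t$ is a uniform $d$-subset of $U_t$,
and $\Gamma\setminus U_t$ has its original law. So $g(\Gamma)$ has the conditional mean that
appears in the second condition. The inequalities of Hoeffding and Bernstein give the claim.

Now fix $\sigma_0$, the sets of the defectives, and labels $j_1,\dots,j_m$. Call the $m'$
labels outside $\sigma_0$ \emph{special}, and let $\theta=e^{-2\xi\mu}$. Define a modified
process, in which only the sets of non-special items are drawn in advance. Step $t$ picks
$i$ as usual. With probability $\theta r_t$ it replaces $i$ by the next unborn special item,
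whose set is drawn from the tilted law. Otherwise it makes an ordinary proposal, but always
rejects unborn special items.

Consider a history of the true process in which the special items are born in the given
order. It consists of all the sets, and of all choices and decisions up to the last of these
births. For each special birth, the true process has a factor $1/N$ where the modified one
has a factor $\theta$. For any other step, the true factor is at most $(1-\theta r_t)^{-1}$
times the modified one. So if $\sum_tr_t\le k/\theta$, the true probability of the history is
at most $(\theta N)^{-m'}e^{2k}$ times the modified one.

In the modified process the claim applies to each special birth, conditionally on the past.
For the labels in $\sigma_0$, revealed in order, the same bound follows from Bernstein's
inequality. So more than $\epsilon k$ atypical indices occur with probability at most
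$2^me^{-c_1\epsilon k\mu}$. For each $m'$ there are at most $2^kN^{m'}$ sequences of labels.
On the events of Lemmas~\ref{lem:typ}(a) and~\ref{lem:budget}, the lemma therefore fails with
probability at most $\exp(O(Lk)+2\xi Lk\mu-c_1\epsilon k\mu)=o(1)$.
\end{proof}

\subsection{The threshold energy}

For a sequence as in Lemma~\ref{lem:select}, write $V_l=U(\{j_1,\dots,j_l\})$.

\begin{lemma}\label{lem:weak}
A.a.s.\ every state $\sigma=\sigma_t$ with $t\le\tau$ has $u(\sigma)\le1/2+O(\epsilon)$, and
has at least $\eta k/5$ items of level at most $(1-u(\sigma)+\eta)\mu$. Consequently
\begin{equation}\label{eq:rbar}
\bar r_t\ge\exp\big(-\mu I(u_t,1-u_t+\eta)-o(\mu)\big)\qquad\text{for all }t\le\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $j_1,\dots,j_m$ be the non-defective items of $\sigma$ in order of birth, so
$m=(1-O(\epsilon))k$. If $j_l$ is typical for $\one_{V_{l-1}}$, then
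$|V_l|\le(1-q)|V_{l-1}|+2\epsilon\mu$. Each atypical index adds an error $O(\mu)$. Hence
$u(\sigma)\le|V_m|/M\le1/2+O(\epsilon)$.

For the second claim, let $g_l(a)=2^{(l-i)/k}$ if $j_i$ is the only one of $j_1,\dots,j_l$ in
test $a$. Let $g_l(a)=0$ if there is no such $i$. Then $G_l=g_l([M])$ satisfies
\[
G_l=2^{1/k}\big(G_{l-1}-g_{l-1}(\Gamma_{j_l})\big)+|V_{l-1}|-|V_l| .
\]
If $j_l$ is typical for $g_{l-1}$, then $g_{l-1}(\Gamma_{j_l})\ge qG_{l-1}-3\epsilon\mu$.
Since $2^{1/k}(1-q)=1$, the quantity $G_l+|V_l|$ then grows by at most $O(\epsilon\mu)$. At
an atypical index it grows by at most $O(\mu)$. Therefore
\[
\sum_{i\le m}2^{(m-i)/k}\,d_{j_i}(\sigma-j_i)\le G_m\le(1-u(\sigma)+O(\epsilon))M .
\]
The weights $2^{(m-i)/k}$ lie in $[1,2]$ and sum to $(1-O(\epsilon))/q$. So the weighted mean
level is at most $(1-u(\sigma)+\eta/2)\mu$. By Markov's inequality, the items of level at
most $(1-u(\sigma)+\eta)\mu$ carry at least a fraction $\eta/2$ of the weight. Hence there
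are at least $\eta k/5$ of them. Finally \eqref{eq:rbar} follows from \eqref{eq:bin}, because
$\acc(y)\ge1/2$ for $y\ge0$.
\end{proof}

\begin{lemma}\label{lem:births}
A.a.s.\ all but $o(k)$ used non-defective items $j$ satisfy
\[
x^j\le x_1\qquad\text{and}\qquad(x^j-1)\,|U^j|/M\le1-2u_d+O(\eta).
\]
\end{lemma}

\begin{proof}
Let $\cB_t$ be the family of sets $\Gamma$ for which $y=|\Gamma\cap U_t|/\mu$ satisfies
$y>1-u_t+2\eta$ or $I(u_t,y)>\kappa+\eta$. By Lemma~\ref{lem:weak} we have
$1-u_t+\eta\ge u_t$. So \eqref{eq:bin} and \eqref{eq:rbar} give
\[
\Pr[\Gamma\in\cB_t]\le e^{-c(\eta)\mu}\,\bar r_t+e^{-(\kappa+\eta-o(1))\mu}.
\]
By Lemma~\ref{lem:budget}, the sum of these probabilities over $t\le\tau$ is a.a.s.\ at most
$k/\mu$. Redefine $\cB_t$ to be empty from the first step at which the sum would exceed
$k/\mu$.

Fix a non-defective $j\notin\sigma_0$. Until its birth, the chain agrees with the chain that
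always rejects $j$, and that chain is independent of $\Gamma_j$. It proposes $j$ with
probability $1/N$ at each step. So the probability that $j$ is born at a step $t$ with
$\Gamma_j\in\cB_t$ is at most $k/(\mu N)$. A.a.s.\ only $o(k)$ items are born in this way.

Take any other item, born at a step $t\ge1$, with $e:=(x^j-1)u_t>0$. Then
$u_th(x^j)\le\kappa+\eta<u_0h(x_1)$, so $x^j\le x_1$. If $u_t\ge u_d$, then
$e\le1-2u_t+2\eta\le1-2u_d+2\eta$. If $u_t<u_d$, we use that $I(u,u+e)$ decreases in $u$:
\[
I(u_d,u_d+e)\le\kappa+\eta=I(u_d,1-u_d)+\eta .
\]
The function $I(u_d,\cdot)$ is convex, with slope $\beta_d$ at $1-u_d$. Hence
$e\le1-2u_d+\eta/\beta_d$.
\end{proof}

\begin{proposition}\label{prop:energy}
A.a.s.\ $u(\sigma_t)\ge u_d-O(\eta)>u_0$ for all $t\le\tau$, and at most $Ne^{-\eta\mu/2}$
steps $t\le\tau$ have $u_t\ge u_d+\sqrt\eta$.
\end{proposition}

\begin{proof}
List the non-defective items of $\sigma_t$ in order of birth. By Lemma~\ref{lem:select} for
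the functions $\one_{V_{l-1}}$, and by Lemma~\ref{lem:births}, all but $O(\epsilon k)$
indices satisfy
\[
|V_l|\ge(1-q)|V_{l-1}|-(1-2u_d+O(\eta))\mu .
\]
The others satisfy this up to $O(\mu)$. Now $(1-q)^k=1/2$ and $\sum_{i<k}(1-q)^i=1/(2q)$, so
\[
|V_m|/M\ge\tfrac12-\tfrac12(1-2u_d)-O(\eta)=u_d-O(\eta).
\]
The defectives of $\sigma_t$ cover $O(\epsilon M)$ tests. This proves the first claim.

If $u\ge u_d+\sqrt\eta$, then $I(u,1-u+\eta)\le I(u,1-u)+O(\eta)\le\kappa-\eta$, because
$D'(\beta_d)>0$. By \eqref{eq:rbar} and Lemma~\ref{lem:budget}, there are at most
$ke^{(2\xi+\kappa-\eta+o(1))\mu}$ such steps.
\end{proof}

In particular, a.a.s.\ either $\tau=T$ or $\lambda(\sigma_\tau)>\epsilon$.

\subsection{Proof of part (a)}

Here $x_d>2$. Fix $x_2\in(2,x_d)$ before choosing $\eta$, and let
$T=\lfloor Ne^{\xi\mu}\rfloor$. Call a step $t\le\tau$ \emph{easy} if
$u_t\ge u_d+\sqrt\eta$ or $s_t\le x_2\mu u_t$, and \emph{hard} otherwise.

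An easy step with $u_t<u_d+\sqrt\eta$ has
$r_t\ge e^{-\mu u_th(x_2)-o(\mu)}\ge e^{-(\kappa-\eta)\mu}$. By Lemma~\ref{lem:budget} and
Proposition~\ref{prop:energy}, a.a.s.\ there are at most $2Ne^{-\eta\mu/2}$ easy steps. Each
proposes a defective with probability at most $k/N$. So a.a.s.\ at most $ke^{-\eta\mu/4}$
defectives are born at easy steps.

Suppose that $m=\lceil k/\mu\rceil$ defectives are used, and let $J$ consist of the first
$m$. Then a subset $J'\subseteq J$ of size $m'=\lceil m/2\rceil$ is born at hard steps. Fix
$J$, $J'$ and the birth times of $J'$. Until $J$ is complete, the chain agrees with the
following modified chain. It rejects all defectives outside $J$, and it rejects each member
of $J'$ before its prescribed time.

The modified chain depends on the sets of the defectives only through $J$. By
Lemma~\ref{lem:few}, at the cost of a factor $e^{O(m)}$ we may give these sets independent
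entries of mean $2q$. The set of $j\in J'$ is then independent of the past at its prescribed
time $t$. If that step is hard, $j$ is proposed and accepted with probability at most
\[
\frac1N\,\E\,(x_2/2)^{|\Gamma_j\cap U_t|-s_t}\le\frac1Ne^{-c_2\mu},\qquad c_2=2u_0h(x_2/2).
\]
The union bound over $J$, $J'$ and the times gives
\[
\binom km2^me^{O(m)}\Big(\frac TNe^{-c_2\mu}\Big)^{m'}
\le\exp\big(O(m\ln\mu)-(c_2-\xi)\mu m/2\big)=o(1).
\]
So a.a.s.\ fewer than $m$ defectives are used, and $\tau=T$. We have $T\ge N^{1+c}$ because
$\ln N=O(\mu)$. Proposition~\ref{prop:energy} gives the claims about the energy. \qed

\subsection{Proof of part (b)}

Here $x_d<x_1<2$. We first show that the unexplained tests contain their fair share of
defectives.

\begin{lemma}\label{lem:fair}
Let $\delta>0$. If $\epsilon$ and $\xi$ are small enough, then a.a.s.\
$\sum_{a\in U(\sigma_t)}n_a\ge(2u(\sigma_t)-\delta)k\mu$ for all $t\le\tau$.
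\end{lemma}

\begin{proof}
Let $n_0$ be a large constant. Let $f(a)$ be $\min(n_a,n_0)/n_0$ minus its average over $a$,
so that $f([M])=0$ and $|f|\le1$. Let $\Delta_\ell\le1$ be the maximum of $|f(U(A))|/M$ over
sets $A$ of at most $\ell k$ used non-defective items.

Let $\ell\le L$ and list such a set in order of birth. Apply Lemma~\ref{lem:select} to the
functions $f\one_{V_{l-1}}$, and Lemma~\ref{lem:births}. For all but $O(\epsilon k)$ indices,
\[
|f(V_l)|\le(1-q)|f(V_{l-1})|+q(x_1-1)\,|f(V_{l-1}\cap U^{j_l})|+\epsilon\mu .
\]
The others satisfy this up to $O(\mu)$. If $j_l\notin\sigma_0$, then $V_{l-1}\cap U^{j_l}$
differs in $O(\epsilon M)$ tests from $U(A')$. Here $A'$ consists of $j_1,\dots,j_{l-1}$ and
the non-defective items that $j_l$ joined at its birth, so $|A'|\le(\ell+1)k$.

Summing over $l$ gives $\Delta_\ell\le(x_1-1)\Delta_{\ell+1}+O(\epsilon)$. Since $x_1-1<1$,
we obtain $\Delta_1\le(x_1-1)^L+O(\epsilon)$. By Lemma~\ref{lem:typ}(b),
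$\sum_a\min(n_a,n_0)\ge(2-o(1))k\mu-3M/n_0$. Hence
\[
\sum_{a\in U(\sigma_t)}n_a\ge(2-o(1))u(\sigma_t)k\mu-3M/n_0-n_0(\Delta_1+O(\epsilon))M .
\]
Choose $n_0$, then $L$, then $\epsilon$, then $\xi$.
\end{proof}

Fix $x_2\in(x_1,2)$. Call a transition $\rho+i\to\rho+j$ a \emph{plunge} if
\[
u(\rho)\ge u_0,\qquad d_i(\rho)\le x_1\mu u(\rho),\qquad d_j(\rho)\ge x_2\mu u(\rho).
\]
We show that a chain of small overlap makes many plunges, and that no run makes that many.

We have $1-u_d<x_1u_d$. By Lemma~\ref{lem:weak} and Proposition~\ref{prop:energy}, each state
before $\tau$ has $\eta k/5$ items $i$ that satisfy the second condition. The sum in
Lemma~\ref{lem:fair} is the total level of the defectives outside the state, and each level
is at most $K\mu$. Taking $\delta=(2-x_2)u_0/2$, we find $\Omega(k)$ defectives $j$ that
satisfy the third condition for every $i$. So each step $t\le\tau$ is a plunge with
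conditional probability at least $2c_3k/N$, for a constant $c_3>0$.

Let $T=K_1N$ for an integer $K_1$, and $m=\lfloor c_3K_1k\rfloor$. By the Chernoff bound,
a.a.s.\ either $\tau<T$ or there are at least $m$ plunges in the first $T$ steps.

Next we bound the probability that a step, from any state, is the reverse of a plunge. Given
the removed item, with $u=u(\rho)\ge u_0$, it is at most
\[
\frac1N\sum_{j:\,d_j(\rho)\le x_1\mu u}b^{\,d_j(\rho)-x_2\mu u}
\le\frac{b^{-(x_2-x_1)\mu u_0}}N\sum_j\min\big(1,x_1^{d_j(\rho)-x_1\mu u}\big)
\le\frac kNe^{-c_4\mu}.
\]
The last step uses \eqref{eq:bin} and Lemma~\ref{lem:typ}(c), and $c_4>0$ is a constant. So
$m$ reversed plunges occur in $T$ steps with probability at most
$\binom Tm(ke^{-c_4\mu}/N)^m\le e^{-c_4\mu m/2}$.

The chain is reversible with respect to $b^{-H}$, and $\sigma_0$ is uniform. Hence a path of
length $T$ is at most $b^M$ times as likely as its reversal. So $m$ plunges occur with
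probability at most $b^Me^{-c_4\mu m/2}$, which is $o(1)$ for large $K_1$. Therefore a.a.s.\
$\tau<T$, and then $\lambda(\sigma_\tau)>\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:anneal}}\label{app:anneal}

All estimates in this appendix are uniform in $\beta\in[0,\bar\beta]$. Note that $b<e^2<8$.
Define
\[
W_\beta=\binom Nk\Big(\frac{1+1/b}2\Big)^M,\qquad
\pi_\beta(\sigma)=\frac{b^{-H(\sigma)}}{W_\beta},\qquad
\Phi_\beta(\nu)=\sum_\sigma\nu(\sigma)\ln\frac{\nu(\sigma)}{\pi_\beta(\sigma)} .
\]
Here $W_\beta$ is the expected total weight of the states without defectives, and
$\frac{d}{d\beta}\ln W_\beta=-Mu_\beta$. The measure $\pi_\beta$ need not have mass one.

Let $\delta_0=(\kappa-D(\bar\beta))/4$ and $\theta=(1-u_\beta+\delta_0)\mu$. An item
$j\notin\rho$ is \emph{light} for $\rho$ if it is non-defective and $d_j(\rho)\le\theta$. Put
\[
\err(\sigma)=\frac1k\big|\{i\in\sigma:i\text{ is not light for }\sigma-i\}\big|
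+(u(\sigma)-u_\beta)^2 .
\]
We will show that $\err$ costs free energy at a linear rate, and that it disturbs the mean
energy at most linearly. Gr\"onwall's inequality then keeps the chain in equilibrium.

\subsection{First moment bounds}

\begin{lemma}\label{lem:first}
There are constants $c,\epsilon_0>0$ such that a.a.s.\ the following hold for all
$\beta\le\bar\beta$, $\lambda\le\epsilon_0$ and $y\ge0$:
\begin{align}
\pi_\beta\{\lambda(\sigma)=\lambda\}
&\le\exp\big(k\mu[(S(\beta)-\kappa)\lambda+O(\lambda^2)+o(1)]\big),\label{eq:first1}\\
\pi_\beta\{\lambda(\sigma)=\lambda,\ \err(\sigma)\ge y\}
&\le\exp\big(k\mu[O(\lambda)-cy+o(1)]\big).\label{eq:first2}
\end{align}
\end{lemma}

\begin{proof}
Condition on the sets of the defectives. Classify states by overlap, energy, and the number
of non-defective items of level above a given integer. There are $p^{O(1)}$ classes, and they
do not involve $\beta$. A.a.s.\ each class has at most $e^k$ times its expected size. So it
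suffices to bound expectations.

Write $\sigma=F\cup A$ with $F=\sigma\cap\sigma^*$. There are at most $2^k$ choices of $F$,
and $\exp(k\mu[(1-\lambda)\kappa+o(1)])$ choices of $A$. Also
$\E b^{-H(\sigma)}=(1-(1-1/b)2^{\lambda-1})^{|U(F)|}$. By Lemma~\ref{lem:typ}(b), the
logarithm of the expected sum of $b^{-H}$, divided by $k\mu$, is
\[
(1-\lambda)\kappa+(2^{1-\lambda}-1)\log_2\big(1-(1-1/b)2^{\lambda-1}\big)+o(1).
\]
At $\lambda=0$ this is $\ln W_\beta/(k\mu)+o(1)$. The derivative of the main term there is
$-\kappa+2\ln z_\beta-(z_\beta-1)$. This proves \eqref{eq:first1}.

For \eqref{eq:first2}, replace $H(\sigma)$ by $|U(A)|$, which changes it by $O(\lambda M)$.
We have $\E b^{-|U(A)|}\le((1+1/b)/2)^M$. Reweight the law of the sets of $A$ by
$b^{-|U(A)|}$. The tests remain independent. Each is missed by $A$ with probability
$u_\beta+O(\lambda)$. Each contains a given item of $A$, and no other item of $A$, with
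probability $q(1-u_\beta+O(\lambda)+o(1))$.

If $\err(\sigma)\ge y$, then one of its two terms is at least $y/2$. For the energy term we
use Hoeffding's inequality. For the other term we may assume $y/2>\lambda$. Then some
$m\ge(y/2-\lambda)k$ items of $A$ have levels above $\theta$. For a fixed choice of these
items, their total level is dominated by a binomial variable of mean at most
$m(\theta-\delta_0\mu/2)$, if $\epsilon_0$ is small. It exceeds $m\theta$ with probability at
most $e^{-cm\mu}$. There are at most $2^k$ choices.
\end{proof}

Let $\Omega_\ell=\{\sigma:\lambda(\sigma)\le\ell\}$. We consider two cases:
\begin{equation}\label{eq:cases}
\ell=o(1),\qquad\text{or}\qquad
\bar\beta<\beta_s\text{ and $\ell$ is a sufficiently small constant.}
\end{equation}
In both cases,
\begin{equation}\label{eq:tail}
\pi_\beta\{\sigma\in\Omega_\ell:\lambda(\sigma)+\err(\sigma)\ge y\}\le e^{-cyM+o(M)}
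\qquad\text{for all }y\ge0 .
\end{equation}
In the first case this is \eqref{eq:first2}. In the second, take a geometric mean of
\eqref{eq:first1} and \eqref{eq:first2}, with a small weight on the latter.

By \eqref{eq:tail}, $\sum_{\Omega_\ell}\pi_\beta e^{cM\err/2}\le e^{o(M)}$. The Gibbs
variational inequality then gives, for every probability measure $\nu$ on $\Omega_\ell$,
\begin{equation}\label{eq:errbound}
\E_\nu\,\err\le\frac{2\,\Phi_\beta(\nu)}{cM}+o(1).
\end{equation}

\subsection{An auxiliary chain}

Call a $(k-1)$-set $\rho$ \emph{regular} if $|u(\rho)-u_\beta|\le\delta_0/16$. Let $Z(\rho)$
be the sum of $b^{d_j(\rho)}$ over the items $j$ that are light for $\rho$.

Define a kernel $Q$ as follows. Pick $i\in\sigma$ uniformly and let $\rho=\sigma-i$. If
$\rho$ is regular and $i$ is light for $\rho$, replace $i$ by a light item $j$, chosen with
probability $b^{d_j(\rho)}/Z(\rho)$. Otherwise do nothing. This kernel is reversible with
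respect to $\pi_\beta$. It preserves $\sigma\cap\sigma^*$, and it does not depend on the sets
of the defectives outside $\sigma$.

\begin{lemma}\label{lem:pool}
A.a.s.\ every regular $\rho$ has $(1-o(1))N$ light items, and
\[
Z(\rho)=(1+o(1))Ne^{\mu u(\rho)(b-1)}\ge kb^\theta e^{\delta_0\mu}.
\]
The item $j$ chosen by $Q$ satisfies
$\sum_a\big|\Pr[a\in\Gamma_j]-qb^{\one\{a\in U(\rho)\}}\big|=o(\mu)$.
\end{lemma}

\begin{proof}
Let $U=U(\rho)$ and $d=|\Gamma\cap U|$. Reweight $\Gamma$ by $b^d$. It then contains each
test $a$ independently with probability $(1+O(q))qb^{\one\{a\in U\}}$. Under this law $d$ has
mean at most $\theta-\delta_0\mu/2$, so $d\le\theta$ and $|\Gamma|\le K\mu$ except with
probability $e^{-c\mu}$. Moreover $\E b^d=(1+o(1))e^{\mu u(\rho)(b-1)}$. Since
$\beta(1-u_\beta)-u_\beta(b-1)=D(\beta)$, we get
\[
\ln(b^\theta/\E b^d)\le(D(\beta)+5\delta_0/2)\mu\le(\kappa-3\delta_0/2)\mu .
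\]
So $f=b^{d-\theta}\one\{d\le\theta\}$ has $N\E f\ge ke^{(3\delta_0/2-o(1))\mu}$, which is
much larger than $k\mu^4$. Apply Lemma~\ref{lem:typ}(c) to $\one\{d\le\theta\}$, to $f$, and
to $f\cdot\min(1,|\Gamma\cap B|/(K\mu))$ for all $B\subseteq[M]$. To make the family finite,
round $\beta$ and $\theta$ down to multiples of $1/p$. This changes $f$ by a factor $1+o(1)$.
\end{proof}

Let $\chi_a(\sigma)$ be the number of items of $\sigma$ in test $a$. Let $\mathcal L$ be the
generator of the following birth and death chain on $\{0,1,\dots\}$. The death rate at $l$ is
$l$. The birth rate is $b\ln2$ at $0$ and $\ln2$ elsewhere. Its stationary law is
$\varpi(0)=u_\beta$ and $\varpi(l)=(1-u_\beta)(\ln2)^l/l!$ for $l\ge1$.

\begin{lemma}\label{lem:gen}
Let $B\subseteq[M]$, let $|\varphi(l+1)-\varphi(l)|\le1$ for all $l$, and let
$Y(\sigma)=\sum_{a\in B}\varphi(\chi_a(\sigma))$. Uniformly in $\sigma$, $B$ and $\varphi$,
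\[
k(QY-Y)(\sigma)=\sum_{a\in B}\mathcal L\varphi(\chi_a(\sigma))+O(\err(\sigma))M+o(M).
\]
\end{lemma}

\begin{proof}
The left side is the sum over $i\in\sigma$ of the expected change of $Y$ when $i$ is picked.
Removing $i$ changes $Y$ by $\sum_{a\in B\cap\Gamma_i}(\varphi(\chi_a-1)-\varphi(\chi_a))$.
Summed over all $i$, this gives the death terms. By Lemma~\ref{lem:pool}, the insertion that
follows contributes $1/k$ times the birth terms, up to $o(\mu)$. Here we use that
$kq\to\ln2$, and that removing $i$ affects at most $K\mu$ tests. The update is skipped for
$O(\err(\sigma))k$ items $i$, and each of them causes an error $O(\mu)$.
\end{proof}

For a kernel $R$ that is reversible with respect to $\pi=\pi_\beta$, and $f=\nu/\pi$, put
\[
\cE_R(\nu)=\sum_{\sigma,\sigma'}\pi(\sigma)R(\sigma,\sigma')
\big(\sqrt{f(\sigma)}-\sqrt{f(\sigma')}\big)^2 .
\]
This is convex in $\nu$. By Cauchy--Schwarz,
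\begin{equation}\label{eq:CS}
\sum_{\sigma,\sigma'}\big|\nu(\sigma)R(\sigma,\sigma')-\nu(\sigma')R(\sigma',\sigma)\big|
\le2\sqrt{\cE_R(\nu)} .
\end{equation}
The equation $\mathcal L\varphi=u_\beta-\one_{\{0\}}$ is solved by
\[
\varphi(l+1)-\varphi(l)=-\frac{u_\beta\sum_{l'>l}\varpi(l')}{(l+1)\varpi(l+1)}\in[-1,0].
\]
Use Lemma~\ref{lem:gen} with this $\varphi$ and $B=[M]$. A move changes $Y$ by $O(\mu)$, so
\eqref{eq:CS} gives
\begin{equation}\label{eq:track}
|\E_\nu u-u_\beta|\le O\big(\sqrt{\cE_Q(\nu)}+\E_\nu\,\err\big)+o(1).
\end{equation}

\subsection{Annealing stays in equilibrium}

The \emph{restricted chain} starts uniformly on $\Omega_\ell$ and rejects all moves that
leave $\Omega_\ell$.

\begin{lemma}\label{lem:diss}
Let $P$ be the kernel of Glauber dynamics, restricted or not. Then
\[
\Phi_\beta(\nu)-\Phi_\beta(\nu P)\ge\frac{ke^{\delta_0\mu}}{8N}\,\cE_Q(\nu),\qquad
\Phi_\beta(\nu)-\Phi_\beta(\nu P)\ge\tfrac14b^{-K\mu}\,\cE_P(\nu).
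\]
\end{lemma}

\begin{proof}
Let $R$ be a reversible kernel and $f\ge0$. Since
$s\ln(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$,
\begin{align*}
\sum_x\pi(x)\big(f\ln f-Rf\ln Rf\big)(x)
&\ge\sum_{x,y}\pi(y)R(y,x)\big(\sqrt{f(x)}-\sqrt{Rf(y)}\big)^2\\
&\ge\frac12\sum_{x,x'}\pi(x)R^2(x,x')\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2 .
\end{align*}
The last step bounds the sum over $x$ from below by the variance of $\sqrt f$ under
$R(y,\cdot)$.

Let $P_\rho$ be the kernel on the states containing $\rho$ that results from picking the item
outside $\rho$. Then $Pf(\sigma)=\frac1k\sum_{\rho\subset\sigma}P_\rho f(\sigma)$. By
convexity of $s\ln s$ and the inequality above, the decrease of $\Phi_\beta$ is at least
\[
\frac1{2k}\sum_\rho\sum_{\sigma,\sigma'\supset\rho}\pi(\sigma)P_\rho^2(\sigma,\sigma')
\big(\sqrt{f(\sigma)}-\sqrt{f(\sigma')}\big)^2 .
\]
Each $P_\rho$ stays put with probability at least $b^{-K\mu}/2$. This gives the second claim.

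For the first, let $\rho$ be regular and let $i\ne j$ be light. From $\rho+i$, with
probability at least $1/2$ the first proposal is a light item other than $j$. Whether or not
it is accepted, the next step moves to $\rho+j$ with probability at least
$b^{d_j(\rho)-\theta}/(2N)$. So
\[
\frac1{2k}P_\rho^2(\rho+i,\rho+j)\ge\frac{Z(\rho)b^{-\theta}}{8N}\,Q(\rho+i,\rho+j),
\]
and Lemma~\ref{lem:pool} applies.
\end{proof}

\begin{proposition}\label{prop:warm}
Assume \eqref{eq:cases}, and fix an instance that satisfies the lemmas above. Let $\nu_t$ be
the law of the restricted chain under a slow schedule. Uniformly in $t$,
\[
\E\Big[\ln\frac{\nu_t(\sigma_t)}{\pi_{\beta_t}(\sigma_t)}\Big]_+=o(M).
\]
\end{proposition}

\begin{proof}
Let $\Phi_t=\Phi_{\beta_t}(\nu_t)$ and $\Delta_t=\beta_{t+1}-\beta_t$. Let $\cE_t$ be
$\cE_Q(\nu_t)$ at $\beta=\beta_t$. We have $\Phi_0\le0$, and
$\frac d{d\beta}\Phi_\beta(\nu)=M(\E_\nu u-u_\beta)$. One step changes $u$ by $o(1)$. So
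Lemma~\ref{lem:diss}, \eqref{eq:track} and \eqref{eq:errbound} give
\[
\Phi_{t+1}\le\Phi_t-\frac{ke^{\delta_0\mu}}{8N}\cE_t
+\Delta_t\big(O(M\sqrt{\cE_t})+O([\Phi_t]_+)+o(M)\big).
\]
Now $\sqrt{\cE_t}\le1/\mu+\mu\cE_t$ and $\Delta_tM\mu=O(k\mu^4/N)$. Hence the terms with
$\cE_t$ have a non-positive sum. Since $\sum_t\Delta_t\le\bar\beta$, Gr\"onwall's inequality
gives $\Phi_t\le o(M)$.

The logarithm in the statement has mean $\Phi_t$. It is below $-y$ with probability at most
$e^{-y}\pi_{\beta_t}(\Omega_\ell)\le e^{-y+o(M)}$. So its negative part has mean $o(M)$, and
hence so does its positive part.
\end{proof}

\subsection{Proof of part (a)}

Take $\ell$ constant as in \eqref{eq:cases}, and assume $\delta<\ell/2$. It suffices to treat
the restricted chain, since the two chains agree while $\lambda\le\delta$.

Let $\zeta>0$ be a small constant. Split time into $O(1/\zeta)$ intervals, on each of which
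$\beta_t$ varies by at most $\zeta$. By Proposition~\ref{prop:warm}, a.a.s.\
$\nu_t(\sigma_t)\le e^{\zeta M}\pi_{\beta_t}(\sigma_t)$ at the start of every interval. Call
this event $\mathcal A$.

A step at inverse temperature $\beta$ preserves $\pi_\beta$, and
$\pi_\beta\le e^{(\beta'-\beta)M}\pi_{\beta'}$ for $\beta'\ge\beta$. Hence
$\Pr[\mathcal A,\ \sigma_t=\sigma]\le e^{2\zeta M}\pi_{\beta_t}(\sigma)$ for all $t$ and
$\sigma$. By \eqref{eq:tail}, the probability that $\mathcal A$ holds and the conclusion
fails at a given time is at most $\exp((2\zeta-c\delta^2+o(1))M)$. Take $\zeta=c\delta^2/4$
and sum over $t\le\exp(c\delta^2M/4)$. Since $M=\Theta(k\ln p)$, the claim follows. \qed

\subsection{Proof of part (b)}

Let $\beta=\bar\beta$, $\pi=\pi_\beta$ and $z=z_\beta$. We choose constants
$\gamma,\gamma_1,t_1,\eta,\epsilon,K_2$ in this order. Of these, $t_1$ and $K_2$ are large
and the others are small.

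\paragraph{Step 1: local stationarity.}
In expectation, $O(k/\ln p)$ defectives are proposed in the first $t_0$ steps. So until $t_0$
the chain a.a.s.\ agrees with the restricted chain for $\ell=(\ln p)^{-1/2}$. By
Proposition~\ref{prop:warm}, the law of $\sigma_{t_0}$ is within $o(1)$ in total variation of
a law $\nu'\le e^{o(M)}\pi$.

Let $T=p^{K_2}-t_0$ and $\nu=\frac1T\sum_{t<T}\nu'P^t$, where $P$ is unrestricted. It suffices
to show that $\nu(\Omega_\epsilon)=o(1)$. We still have $\nu\le e^{o(M)}\pi$. The total
decrease of $\Phi_\beta$ is $O(M)$. So Lemma~\ref{lem:diss} and convexity give
\begin{equation}\label{eq:stat}
\cE_P(\nu)+\cE_Q(\nu)\le p^{O(1)-K_2}.
\end{equation}
Define
\[
\cG=\{\sigma\in\Omega_\epsilon:\err(\sigma)\le\eta^2\},\qquad
X(\sigma)=\one_{\cG}(\sigma)\sum_{j\in\sigma^*\setminus\sigma}b^{|\Gamma_j\cap U(\sigma)|}.
\]
Note that $X\le p^{O(1)}$. We bound $\E_\nu X$ from above and from below.

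\paragraph{Step 2: the upper bound.}
By \eqref{eq:CS} and \eqref{eq:stat}, for large $K_2$,
\[
\sum_\rho\sum_{i,j\notin\rho}
\big|\nu(\rho+i)\,b^{d_j(\rho)}-\nu(\rho+j)\,b^{d_i(\rho)}\big|\le1 .
\]
Keep only the terms in which $\rho+i\in\cG$, the item $i$ is light for $\rho$, and $j$ is
defective. A state of $\cG$ has at least $k/2$ light items, so the first summands add up to
at least $\frac k2\E_\nu X$. The second summands add up to at most $k\max Z(\rho)$, where the
maximum is over $\rho$ with $|u(\rho)-u_\beta|\le2\eta$. By Lemma~\ref{lem:pool},
\begin{equation}\label{eq:upper}
\E_\nu X\le k\exp\big(\mu[\kappa+z-1+O(\eta)]\big).
\end{equation}

\paragraph{Step 3: the auxiliary chain spreads the unexplained tests.}
Run $Q$ in continuous time at rate $k$ for time $t_1$, and let $R$ be the resulting kernel.
Call $\sigma$ \emph{nice} if the run from $\sigma$ stays in $\cG$ with probability at least
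$1-e^{-k}$.

By \eqref{eq:first2}, $\pi(\Omega_\epsilon\setminus\cG)\le e^{-cM}$ when $\epsilon$ is small.
The kernel $Q$ preserves $\Omega_\epsilon$, and $\nu Q^l\le e^{o(M)}\pi$ for all $l$. So a run
started from $\nu$ visits $\Omega_\epsilon\setminus\cG$ with probability at most $e^{-cM/2}$.
As $k=o(M)$, the states of $\Omega_\epsilon$ that are not nice have $\nu$-mass $o(1)$.

Let $\sigma$ be nice, and let $\mathcal U$ be the set of unexplained tests at the end of the
run. We claim that
\begin{equation}\label{eq:spread}
\Pr\big[|\mathcal U\cap B|<u_\beta|B|-\gamma_1M\big]\le e^{-\sqrt k}
\qquad\text{for every }B\subseteq[M].
\end{equation}
Let $\varphi_s(l)$ be the probability that the chain $\mathcal L$, started from $l$, is at
$0$ at time $t_1-s$. Let $Y_s=\sum_{a\in B}\varphi_s(\chi_a)$, evaluated at time $s$ of the
run. Then $Y_{t_1}=|\mathcal U\cap B|$.

Since $\sum_a\chi_a=O(M)$, all but $\gamma_1M/4$ tests have $\chi_a=O(1/\gamma_1)$. The chain
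$\mathcal L$ is ergodic, so $Y_0\ge u_\beta|B|-\gamma_1M/2$ for large $t_1$. We have
$\partial_s\varphi_s=-\mathcal L\varphi_s$. By Lemma~\ref{lem:gen}, the drift of $Y_s$ is
therefore $O(\eta^2M)$ while the run is in $\cG$. Its jumps have size $O(\mu)$ and occur at
rate at most $k$. By Freedman's inequality, its martingale part exceeds $\eta M$ in absolute
value with probability at most $e^{-ck}$. For small $\eta$ this proves \eqref{eq:spread}.

\paragraph{Step 4: the weight of the missing defectives.}
Fix the law of a random set $\mathcal U$ that satisfies \eqref{eq:spread}. Let
$a_1,\dots,a_m$ be distinct uniformly random tests, where $(2-\gamma)\mu\le m\le3\mu$. Let
$\Pr_l$ be the law of $\mathcal U$ reweighted by $b^{|\{a_1,\dots,a_l\}\cap\mathcal U|}$. Then
\[
\E_{\mathcal U}\,b^{|\{a_1,\dots,a_m\}\cap\mathcal U|}
=\prod_{l<m}\big(1+(b-1)\Pr\nolimits_l[a_{l+1}\in\mathcal U]\big).
\]
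Let $B_l=\{a:\Pr_l[a\in\mathcal U]<u_\beta-\gamma\}$. The density of $\Pr_l$ is at most
$b^{3\mu}$. So \eqref{eq:spread} gives
\[
\gamma|B_l|\le u_\beta|B_l|-\E_l|\mathcal U\cap B_l|
\le\gamma_1M+Mb^{3\mu}e^{-\sqrt k}\le2\gamma_1M .
\]
Hence $a_{l+1}\in B_l$ with conditional probability at most $3\gamma_1/\gamma$. Except with
probability $\omega=2^{3\mu}(3\gamma_1/\gamma)^{\gamma\mu}$, this happens at most $\gamma\mu$
times. The product is then at least
\begin{equation}\label{eq:weight}
(z-(b-1)\gamma)^{(2-2\gamma)\mu}=z^{2\mu}e^{-O(\gamma)\mu}.
\end{equation}

We apply this to all $\sigma\in\Omega$ at once. Call a defective $j\notin\sigma$
\emph{spoiled} for $\sigma$ if three conditions hold: the run from $\sigma$ satisfies
\eqref{eq:spread}; $(2-\gamma)\mu\le|\Gamma_j|\le3\mu$; and
$\E_{\mathcal U}b^{|\Gamma_j\cap\mathcal U|}$ is smaller than \eqref{eq:weight}.

Drop the conditioning that the defectives cover $[M]$, at the cost of a factor $2^M$. The
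sets of the defectives outside $\sigma$ are then independent of each other and of
$R(\sigma,\cdot)$. So the probability that some $\sigma$ has $k/4$ spoiled defectives is at
most $2^M|\Omega|2^k\omega^{k/4}$. Since $|\Omega|=e^{O(M)}$, this is $o(1)$ when $\gamma_1$
is small.

By Lemma~\ref{lem:typ}(b), a.a.s.\ every nice $\sigma$ therefore misses at least $k/2$
defectives that attain \eqref{eq:weight}. Runs that leave $\cG$ contribute at most
$p^{O(1)}e^{-k}$. So $RX(\sigma)\ge kz^{2\mu}e^{-O(\gamma)\mu}$ for all nice $\sigma$.

\paragraph{Step 5: conclusion.}
We have $\|\nu R-\nu\|_1\le kt_1\|\nu Q-\nu\|_1$. By \eqref{eq:CS} and \eqref{eq:stat},
$\E_\nu RX\le\E_\nu X+1$ for large $K_2$. Together with \eqref{eq:upper} and Step 4, this
gives
\[
\nu\{\text{nice states}\}\le\exp\big(\mu[\kappa-S(\beta)+O(\gamma+\eta)]\big).
\]
Since $S(\beta)>\kappa$, the right side is $o(1)$. By Step 3,
$\nu(\Omega_\epsilon)=o(1)$. \qed

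\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

The condition $C>C_{\rm g}$ is equivalent to $\kappa<h(2)/2=I(\frac12,1)$. In a greedy step
from $\rho+i$ to $\rho+j$, the item $j$ has the largest level for $\rho$ among all outside
items.

Let $A_0=\sigma_0\setminus\sigma^*$. For $F\subseteq\sigma^*$ and $A\subseteq A_0$, write
$\lambda=|F|/k$ and $f=|A|/k$, and let $v=(2^{1-\lambda}-1)2^{-f}$. A.a.s., for all such $F$
and $A$,
\begin{equation}\label{eq:unif}
\begin{gathered}
u(F\cup A)=v+o(1),\qquad\sum_{i\in A}d_i(F\cup A-i)=(fv+o(1))k\mu,\\
\sum_{j\in\sigma^*\setminus F}d_j(F\cup A)=\big((1-\lambda)2^{1-\lambda-f}+o(1)\big)k\mu .
\end{gathered}
\end{equation}
Indeed, each count is a sum over the $M$ tests of independent variables with exponential
tails. There are at most $4^k=e^{o(M)}$ pairs $(F,A)$. Note that $v\le2^{y}/2$ when
$\lambda+f\ge1-y$.

\subsection{Success for $C>C_{\rm g}$}

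Fix $\delta>0$. Choose $\eta<1/12$ with $I(\frac12+\eta,1-\eta)>\kappa$, and then a small
$\epsilon>0$. Call an item \emph{foreign} if it is not in $\sigma^*\cup A_0$. Consider the
initial phase of the run, during which $u(\sigma)>\delta$ and fewer than $\epsilon k$ foreign
items have entered.

A state of this phase consists of sets $F$ and $A$ as above and at most $\epsilon k$ foreign
items. Since $u(\sigma)>\delta$, both $1-\lambda$ and $f$ are at least $\delta/2$. The foreign
items cover $O(\epsilon M)$ tests. By Cauchy--Schwarz and Lemma~\ref{lem:typ}(b), they lower
the last sum in \eqref{eq:unif} by $O(\sqrt\epsilon M)$.

Hence some missing defective has level at least $(1-\eta)\mu$ for $\sigma$, and so for every
$\rho\subset\sigma$. Some item of $A$ has level at most $(\frac12+\eta)\mu$. So the algorithm
does not stop, each step lowers $H$ by at least $\mu/3$, and each entering item has level at
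least $(1-\eta)\mu$. In particular the phase has $O(k)$ steps.

Split the phase into $O(1/\epsilon)$ blocks of at most $\epsilon k$ steps. Let $F'$ and $A'$
be the items of $\sigma^*$ and $A_0$ that stay in the state throughout a block. Then
$|F'|+|A'|\ge(1-3\epsilon)k$, so $W=U(F'\cup A')$ has at most $(\frac12+\eta)M$ tests. Every
item that enters during the block has $|\Gamma_j\cap W|\ge(1-\eta)\mu$.

For fixed $F'$ and $A'$, the set $W$ is independent of the sets of the foreign items. By
\eqref{eq:bin}, the number of foreign items with this property is binomial with mean at most
$ke^{-c\mu}$. It exceeds $k/\sqrt\mu$ with probability at most
$e^{-ck\sqrt\mu/2}=o(4^{-k})$. So a.a.s.\ only $o(k)$ foreign items enter during the phase.

The phase therefore ends with $u(\sigma)\le\delta$, and so $u(\hat\sigma)\le\delta$. Since
$\delta$ is arbitrary, Lemma~\ref{lem:IZ} gives $\lambda(\hat\sigma)\to1$.

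\subsection{Failure for $C<C_{\rm g}$}

Fix $2<x<x'$ with $h(x')/2<\kappa$, and let $m=\lceil k/\mu\rceil$. The run has at most $M$
steps. By \eqref{eq:unif} and Lemma~\ref{lem:IZ}, its states satisfy
$u_0\le u(\sigma_t)\le\frac12+o(1)$ while $\lambda(\sigma_t)<1/2$, for a constant $u_0>0$.

Let $\rho$ be a $(k-1)$-subset of such a state. By \eqref{eq:bin} and
Lemma~\ref{lem:typ}(c), some outside item has level at least $x'\mu u(\rho)$. Two items share
at most $K$ tests. So the set of the item that enters at step $t+1$ belongs to
\[
\cB_t=\{\Gamma:\ |\Gamma\cap U(\sigma_s)|\ge x\mu\,u(\sigma_s)\text{ for some }s\le t\}.
\]
Let $w_t$ be the probability that a set with independent entries of mean $2q$ lies in
$\cB_t$. Split the times up to $t$ into $O(\mu^2)$ blocks of length at most $m$. In a block,
the union $W$ of the sets $U(\sigma_s)$ exceeds each of them by $O(\mu m)=o(M)$ tests. So a
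member of $\cB_t$ has $|\Gamma\cap W|\ge(x-o(1))q|W|$ for some block. Since $x>2$, we get
$w_t\le e^{-c\mu}$.

Suppose that $m$ distinct defectives ever belong to the state, and let $J$ consist of the
first $m$. Fix $J$ and consider the following modified run. A member of $J\setminus\sigma_0$
is \emph{revealed} as soon as its set lies in $\cB_t$. The only defectives allowed to enter
are the revealed ones and those of $\sigma_0$. The run is stopped before $w_t$ exceeds
$e^{-c\mu}$. It agrees with the true run until $J$ is complete, so it reveals at least $m/2$
items.

By Lemma~\ref{lem:few}, at the cost of a factor $e^{O(m)}$ we may give the sets of $J$
independent entries of mean $2q$. Given the past, the unrevealed sets are then independent
and conditioned to avoid the current family $\cB_t$, which grows with $t$. So the run can be
generated by giving each item an independent uniform number in $[0,1]$, and revealing the
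item when $w_t$ passes that number. The number of revealed items is therefore dominated by
$\mathrm{Bin}(m,e^{-c\mu})$.

The union bound over $J$ gives $\binom kme^{O(m)}2^me^{-c\mu m/2}=o(1)$. Hence a.a.s.\
$\lambda(\hat\sigma)\le m/k=o(1)$. \qed

\section{Proofs omitted from Appendix~\ref{app:formal}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:calc}}

Write $u=u_\beta$ and $z=z_\beta$. Then $D=\beta(1-u)-(1-2u)$, so
$D'=(1-u)(1-2u+\beta u)>0$. Also $S'=(2/z-1)z'>0$. We have $D(2)=1>\kappa$. The inequality
$\kappa<D(\ln2)=(2\ln2-1)/3$ is equivalent to $C>3/(1+\ln2)$.

Since $\beta=\ln\frac z{2-z}$, the difference $S-D=2\ln z-\beta z/2$ has the sign of
\[
g(z)=\frac{4\ln z}z-\ln\frac z{2-z}.
\]
The derivative $g'$ has the sign of $2(1-\ln z)(2-z)-z$, which decreases from $1$ to $-2$ on
$[1,2]$. Also $g(1)=0$ and $g(2^-)=-\infty$. So $g$ has a unique root $z_*$ in $(1,2)$, and it
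is positive exactly on $(1,z_*)$. Now $\beta_s<\beta_d$ means that $S(\beta_d)>D(\beta_d)$,
that is, $z_{\beta_d}<z_*$. This is equivalent to $\kappa<2\ln z_*-z_*+1$, and so to
$C>C_{\rm a}$. \qed

\subsection{Proof of Lemma~\ref{lem:typ}}

Each $|\Gamma_j|$ is binomial with mean $\mu$ or $2\mu$, and $\mu=\Theta(\ln p)$. Each
$|\Gamma_i\cap\Gamma_j|$ is binomial with mean $O(\mu/k)=p^{-\Omega(1)}$. Chernoff and union
bounds give the choice of $K$, part (a), and the first claim of (b).

The variables $n_a$ are independent, with mean $2kq$ and bounded fourth moment. Their second
moment tends to $2(\ln2+\ln^22)<3$. The number $|U(F)|$ is
$\mathrm{Bin}(M,2^{1-|F|/k}-1)$, and there are $2^k=e^{o(M)}$ sets $F$. This proves (b).

For (c), Bernstein's inequality bounds the deviation of the sum over $\PD\setminus\sigma^*$
by
\[
\sqrt{2yN\E f}+y\le\mu^{-2}N\E f+\mu^2y,
\]
except with probability $2e^{-y}$. Take $y$ to be a large multiple of $M$, and use a union
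bound. Changing $2k$ items changes the sum by at most $2k$. \qed

\subsection{Proof of Lemma~\ref{lem:few}}

The tests are independent under both laws. For a test that contains $l\ge1$ members of $J$,
the likelihood ratio is
\[
\frac{2q^l(1-q)^{m-l}}{(2q)^l(1-2q)^{m-l}}\le e^{2qm}.
\]
There are at most $K\mu m$ such tests. For any other test the ratio is
\[
\frac{2(1-q)^m-1}{(1-2q)^m}\le\frac{(1-q)^{2m}}{(1-2q)^m}\le e^{2q^2m}.
\]
The product is at most $\exp(2K\mu qm^2+2q^2mM)$. This is $e^{O(m)}$, because
$\mu qm=O(1)$. \qed

\end{document}
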